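# Penalized Splines for Varying-Coefficient Models Are Minimax for Prediction up to a Sharp Factor $(\log N)^{1/3}$ under Every Design

Claude

*Autonomous unpublished manuscript*

*Penalized splines fit a varying-coefficient model in one step, with a separate smoothing parameter for each coefficient function. This article determines how far this estimator can be from optimal when the design is arbitrary. The errors are Gaussian and the loss is squared prediction error at the design points. Each coefficient function is a spline with $N$ basis functions and has its own roughness bound, of the same order as its penalty. With suitable smoothing parameters, the maximum risk is at most $C(\log N)^{1/3}$ times the minimax risk over all estimators, where $C$ depends only on the degree of the splines. With $g$ different index variables the factor is $(g\log N)^{1/3}$. Once $N$ exceeds a constant multiple of $g^2$, there are designs on which no rule for choosing the smoothing parameters improves this order. Generalized cross validation over integer degrees of freedom attains it without knowledge of the orders, the bounds or the error variance, provided that the covariates are linearly independent and the spline design has rank at most half the sample size. The upper bounds extend to Sobolev classes when the knots are dense enough.*

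**Keywords** Arbitrary design; Degrees of freedom; Generalized cross validation (GCV); Minimax risk; Penalized spline; Varying-coefficient models.

**Mathematics Subject Classification** 62G08; 62C20; 62J07.

## 1. Introduction

We study the varying-coefficient model (VCM) of Hastie and Tibshirani (1993),

$$y_i=\sum_{r=1}^p x_{ir}\beta_r(t_{ir})+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Let $g$ be the number of index variables, so that at most $g$ of the $p$ vectors $(t_{1r},\dots,t_{nr})$ are distinct. The usual model $Y=X^\top\beta(t)+\epsilon$ has $g=1$ and is our main concern.

The coefficient functions often differ in smoothness. Fan and Zhang (1999) showed that a local fit with one bandwidth then loses efficiency, and they repaired this with a second step. Lu, Zhang and Zhu (2008) proposed a single penalized spline fit with $p$ smoothing parameters chosen by GCV, and argued that these parameters absorb the differences in smoothness. Their support for this claim was a simulation. Their theorems concern fixed $p$, fixed knots, a nonsingular limiting design and an asymptotically negligible penalty. It is therefore natural to ask whether $p$ smoothing parameters really suffice, or whether some other estimator can be much better.

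Existing optimality results for splines and for the VCM assume a regular design. For one curve, see Speckman (1985), Carter et al. (1992) and Claeskens et al. (2009). Van de Geer and Muro (2014) obtained oracle rates for two additive components of different smoothness under an incoherence condition. Klopp and Pensky (2015) obtained minimax rates for a sparse VCM under eigenvalue conditions. Such conditions become doubtful when there are many covariates, because the covariates may be nearly collinear in directions that change with $t$.

A second line of work concerns other estimators. Donoho et al. (1990) showed that linear estimators are minimax up to a constant over quadratically convex, orthosymmetric sets in the orthogonal model. Juditsky and Nemirovski (2018) allowed any design and several quadratic constraints. They constructed, by semidefinite programming from known constraints, a linear estimator that is minimax up to a logarithmic factor growing with the number of constraints. Javanmard and Zhang (2012) and Neykov (2025) give related results. These results do not transfer to penalized least squares, since ridge regression can be worse than a projection by an unbounded factor (Dhillon et al., 2013).

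We find the exact order of the worst-case inefficiency of the penalized spline itself. For Gaussian errors, prediction loss and spline coefficient functions of bounded roughness, it is

$$(g\log N)^{1/3},$$

where $N$ is the number of B-splines per coefficient. The upper bound holds for every design, and the lower bound holds for $N\ge N_0g^2$. Thus the inefficiency grows with the number of index variables but not with the number of coefficient functions. With one index and fixed knots, as in Lu et al. (2008), the estimator is minimax up to a constant, uniformly in $n$, $p$ and the design. We know of no earlier guarantee of this kind for this estimator. The main new ingredient is an inequality for its degrees of freedom that holds for every design.

Section 2 defines the estimator, and Sec. 3 states its minimax properties. Section 4 treats GCV. Section 5 constructs a least favorable design. The proofs are collected in the Appendix.

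## 2. Penalized Spline Estimation

Let $B_1,\dots,B_N$ be the B-splines of degree $m\ge1$ on $[0,1]$ with equally spaced knots, continued beyond the endpoints as in Eilers and Marx (1996). The spacing is $\delta=1/(N-m)$. For each $t$ there is an index $a(t)$ such that

$$B_j(t)\ge0,\qquad \sum_jB_j(t)=1,\qquad B_j(t)=0\ \text{ unless }a(t)\le j\le a(t)+m. \tag{2.1}$$

Write $\beta_r=\sum_jc_{rj}B_j$ and $c=(c_1^\top,\dots,c_p^\top)^\top$. Let $X=(x_{ir})$, let $G_r$ have entries $x_{ir}B_j(t_{ir})$, and put $G=(G_1,\dots,G_p)$.

Each coefficient has its own order $l_r\in\{1,\dots,m\}$. The matrix $D_r$ maps $c_r$ to its backward differences $(\Delta^{l_r}c_r)_j$, $j=l_r+1,\dots,N$. For $\lambda\in(0,\infty)^p$, the estimator minimizes

$$\|y-Gc\|^2+c^\top S_\lambda c,\qquad c^\top S_\lambda c=\sum_{r=1}^p\lambda_r\|D_rc_r\|^2. \tag{2.2}$$

The fitted vector $A_\lambda y$ is unique even if the minimizer is not. For every $v\in\mathbb R^n$,

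$$v^\top(I-A_\lambda)v=\min_c\{\|v-Gc\|^2+c^\top S_\lambda c\}. \tag{2.3}$$

Let $P_0$ be the orthogonal projection onto the unpenalized space $V_0=G(\ker S_\lambda)$, and let $d_0=\dim V_0$. Constant functions are not penalized, so $d_0\ge\operatorname{rank}X$. With $D_r^+$ the Moore–Penrose inverse, define

$$T_r=(I-P_0)G_rD_r^+,\qquad T_\lambda=(\lambda_1^{-1/2}T_1,\dots,\lambda_p^{-1/2}T_p),\qquad K_\lambda=T_\lambda T_\lambda^\top .$$

Then $(I-P_0)G_r=T_rD_r$. In the variables $\theta_r=\lambda_r^{1/2}D_rc_r$ we have

$$(I-P_0)Gc=T_\lambda\theta,\qquad c^\top S_\lambda c=\|\theta\|^2. \tag{2.4}$$

For fixed $\theta$, the vector $P_0Gc$ ranges over all of $V_0$. Hence

$$A_\lambda=P_0+K_\lambda(I+K_\lambda)^{-1}. \tag{2.5}$$

Let $n_\lambda$ be the number of eigenvalues of $A_\lambda$ above $1/2$. It equals $d_0$ plus the number of eigenvalues of $K_\lambda$ above $1$.

Throughout, $\Lambda=g\log N$. The letters $C$ and $c_*$ denote positive constants that depend only on $m$ and may change from line to line.

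## 3. Minimax Properties

The first result is deterministic. It bounds the total contribution of the small eigenvalues of the hat matrix by the number of large ones.

**Theorem 3.1.** *For every design, every $p$, all orders $l_r$ and every $\lambda$,*

$$\operatorname{tr}A_\lambda\le C\Lambda\,n_\lambda. \tag{3.1}$$

*In particular, $\operatorname{tr}A_\lambda\le C\Lambda\operatorname{tr}A_\lambda^2$.*

Theorem 3.1 is proved in Appendix A. For $g=1$ it shows that two standard definitions of degrees of freedom (Buja et al., 1989) never differ by more than a factor $C\log N$.

The risk bounds use two assumptions.

**Assumption 1.** The design is fixed, $X\ne0$, and the errors are independent $N(0,\sigma^2)$.

**Assumption 2.** Each $\beta_r$ is a spline $\sum_jc_{rj}B_j$ with $\|D_rc_r\|\le M_r$, where $M_1,\dots,M_p$ are arbitrary positive numbers.

Let $\mathcal F$ be the class described by Assumption 2. With $\mu=Ey$, define

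$$R(A,\beta)=E\|Ay-\mu\|^2,\qquad R^*(\mathcal F)=\inf_{\hat\mu}\sup_{\beta\in\mathcal F}E\|\hat\mu-\mu\|^2 .$$

The infimum is over all estimators, which may use the design, $\sigma$, the orders and the $M_r$.

**Theorem 3.2.** *Under Assumptions 1 and 2, there is a nonrandom $\lambda$ such that*

$$\sup_{\beta\in\mathcal F}R(A_\lambda,\beta)\le C\Lambda^{1/3}R^*(\mathcal F). \tag{3.2}$$

Theorem 3.2 is proved in Appendix B. Its order cannot be improved, even by choosing $\lambda$ with knowledge of both the data and the truth.

**Theorem 3.3.** *Let $1\le l\le m$. There is an $N_0$, depending only on $m$, with the following property. Suppose that $N\ge N_0g^2$, and take $p=g$, $l_r=l$ and $M_r=\sigma$. Then there are a design with $\operatorname{rank}X=p$ and $\operatorname{rank}G\le n/2$, and a $\beta\in\mathcal F$, such that under Assumption 1*

$$E\inf_\lambda\|A_\lambda y-\mu\|^2\ge c_*\Lambda^{1/3}R^*(\mathcal F). \tag{3.3}$$

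The design is described in Sec. 5, and Theorem 3.3 is proved in Appendix C.

The coefficient functions need not be splines. Let $\mathcal W$ be the class in which each $\beta_r$ lies in the Sobolev ball $\int_0^1(\beta_r^{(l_r)})^2\le L_r^2$, with $L_r>0$.

**Corollary 3.1.** *Suppose that Assumption 1 holds and*

$$\sum_{i=1}^n\Big(\sum_{r=1}^p|x_{ir}|L_r\delta^{l_r-1/2}\Big)^2\le\sigma^2\operatorname{rank}X. \tag{3.4}$$

*Then (3.2) holds with $\mathcal W$ in place of $\mathcal F$ on both sides.*

The corollary is proved in Appendix B. For example, let $g=1$, $l_r\ge2$, $|x_{ir}|\le1$, $L_r\le\sigma$ and $\operatorname{rank}X=p$. Then $N=m+\lceil(np)^{1/3}\rceil$ satisfies (3.4), and the factor is $O\{(\log n)^{1/3}\}$.

**Remark 3.1.** The exponent has a simple origin. Appendix B finds a $\lambda^\circ$ for which the squared bias and $\sigma^2n_{\lambda^\circ}$ are both $O(R^*)$. Multiplying $\lambda^\circ$ by $x$ raises the bias bound to $O(xR^*)$. By Theorem 3.1, the small eigenvalues then contribute variance $O(\Lambda R^*/x^2)$. The two terms balance at $x=\Lambda^{1/3}$. Theorem 3.3 therefore shows that the order in (3.1) is also sharp for $N\ge N_0g^2$.

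**Remark 3.2.** The results concern the regression function at the design points. Without conditions on the design, the individual $\beta_r$ need not be identifiable. The constants are not optimized, and our $N_0$ is very large.

## 4. Selection of Smoothing Parameters

The $\lambda$ of Theorem 3.2 depends on $\sigma$ and on $\mathcal F$. We now select both the smoothing parameters and the orders by the score

$$V(A)=\frac{n\|y-Ay\|^2}{[\operatorname{tr}(I-A)]^2}. \tag{4.1}$$

Fix any set of candidate order vectors in $\{1,\dots,m\}^p$. Let $\mathcal A$ be the closure of the set of all hat matrices $A_\lambda$ with candidate orders.

We also use a finite subset of $\mathcal A$. For given orders, the penalized degrees of freedom of coefficient $r$ are

$$\mathrm{df}_r(\lambda)=\lambda_r^{-1}\operatorname{tr}[(I+K_\lambda)^{-1}T_rT_r^\top],\qquad \sum_r\mathrm{df}_r(\lambda)=\operatorname{tr}A_\lambda-d_0 .$$

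Consider the finitely many integer vectors $\nu$ obtained by rounding up $\mathrm{df}(\lambda)$ for some $\lambda$. For each of them, let $A^\nu$ be the matrix of largest trace in the closure of

$$\{A_\lambda:\ \mathrm{df}_r(\lambda)\le\nu_r\text{ for all }r\}.$$

Appendix D shows that it is unique. It is the least smoothed fit that spends at most $\nu_r$ degrees of freedom on coefficient $r$. Let $\mathcal A_0$ consist of these matrices, over all candidate orders.

**Theorem 4.1.** *Suppose that Assumption 1 holds and $\operatorname{rank}G\le n/2$. The following bounds hold simultaneously for all classes $\mathcal F$ whose order vector is a candidate.*

*(a) If $\hat A$ minimizes (4.1) over $\mathcal A_0$ and $\operatorname{rank}X=p$, then*

$$\sup_{\beta\in\mathcal F}E\|\hat Ay-\mu\|^2\le C\Lambda^{1/3}R^*(\mathcal F).$$

*(b) If $\hat A$ minimizes (4.1) over $\mathcal A$, then*

$$\sup_{\beta\in\mathcal F}E\|\hat Ay-\mu\|^2\le C\Lambda^{1/3}R^*(\mathcal F)+C\sigma^2p\log(2pN).$$

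*Both statements hold with $\mathcal W$ in place of $\mathcal F$ under (3.4).*

Theorem 4.1 is proved in Appendix D.

**Remark 4.1.** With the single candidate $(l,\dots,l)$, Theorem 3.3 shows that part (a) has the best possible order when $N\ge N_0g^2$. Part (b) covers the criterion of Lu et al. (2008). We have not shown that its last term is necessary. Both parts concern a measurable global minimizer, which a Newton iteration need not find.

## 5. A Least Favorable Design

Take $p=g$, $l_r=l$ and $\sigma=M_r=1$. Rescale the index so that the knots are the integers and $t\in[0,N-m]$. Then $B_j$ is supported on $[j-m-1,j]$. For a spline $\beta$ with differences $\vartheta=Dc$,

$$\beta^{(l)}=\sum_{s=l+1}^N\vartheta_s\tilde B_s. \tag{5.1}$$

Here $\tilde B_s$ is the B-spline of degree $m-l$ on $[s-m-1,s-l]$. These functions are nonnegative, have integral one over the line, and sum to one on the domain.

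Put $h_k=(8m+1)^{2k}$, and let $J$ be the largest integer with $(g+1)(h_J+m+1)\le N$. Set

$$\kappa_j=j(h_J+m+1)\quad(j=1,\dots,g),\qquad d=gJ,\qquad a=(d/160000)^{1/3}.$$

If $N\ge N_0g^2$, then $d\ge c_*\Lambda$, and $d$ exceeds any prescribed constant when $N_0$ is large.

By (5.1), the remainder at $\kappa_j+h_k$ of the Taylor expansion of $\beta$ of degree $l-1$ about $\kappa_j$ is $f_{jk}^\top\vartheta$, where

$$(f_{jk})_s=\int_{\kappa_j}^{\kappa_j+h_k}\frac{(\kappa_j+h_k-u)^{l-1}}{(l-1)!}\tilde B_s(u)\,du .$$

The design has two parts.

1. *Main observations.* There is one for each $(r,j,k)$ with $1\le r,j\le g$ and $1\le k\le J$. For a small $\eta>0$, put $z=r+\eta/h_k$. Coefficient $\rho$ has index and covariate

$$t_\rho=\kappa_j+\frac{\eta}{z-\rho},\qquad x_\rho=\omega_{jk}\Big(\frac{z-\rho}{\eta}\Big)^{l-1},\qquad \omega_{jk}=\frac{h_k^{l-1}}{\|f_{jk}\|}. \tag{5.2}$$

2. *Probes.* For each $r$ there are $l+1$ observations, at $t=0,1,\dots,l$, with $x_r=\sqrt a$ and all other covariates zero.

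The Taylor polynomials of all $g$ coefficients enter the main observations through one space of dimension at most $lg$. The remainders give each coefficient $d$ weak directions of its own. Suppressing the noise in these directions requires large $\lambda_r$, while fitting the probes requires small $\lambda_r$. Expanding nearly equal index variables about a common value is a device also used by Jiang et al. (2010).

## 6. Appendix

By rescaling, we take $\sigma=1$ throughout.

### A *Proof of Theorem* 3.1

Dyadic partitions are classical in eigenvalue estimates with a scalar weight (Birman and Solomjak, 1967). Here the weights are noncommuting matrices of arbitrary size, so we use a recursion across scales.

For a nonnegative definite $Z$ with eigenvalues $\zeta_i$, put $\psi(Z)=\sum_i\min(\zeta_i,1)$. Then

$$\psi(Z)=\min_Q\{\operatorname{rank}Q+\operatorname{tr}[(I-Q)Z]\}, \tag{A.1}$$

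where $Q$ ranges over orthogonal projections. The minimum is attained at the spectral projection for $(1,\infty)$.

The function $\psi$ is monotone, and $\psi(bZ)\le b\psi(Z)$ for $b\ge1$. It is subadditive, as one sees by projecting onto the sum of two optimal ranges. Also $\psi(UU^\top)=\psi(U^\top U)$, which gives $\psi(QZQ)\le\psi(Z)$.

Divide the coefficients into at most $gm$ groups, each with a common index variable and a common order. By (2.5) and subadditivity, it suffices to show for each group $\Gamma$ that

$$\psi(K_\Gamma)\le Cn_\lambda\log N,\qquad K_\Gamma=\sum_{r\in\Gamma}\lambda_r^{-1}T_rT_r^\top. \tag{A.2}$$

Let the group have order $l$, difference matrix $D$ and index values $t_i$. Put $z_i=(\lambda_r^{-1/2}x_{ir})_{r\in\Gamma}$. Fix a smooth function $\chi$ that equals $1$ on $[0,m+1]$ and vanishes outside $(-1,m+2)$. Set

$$q=2m+3,\qquad C_0=1+q\sup|\chi^{(l)}|^2 .$$

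Let $2^{J-1}<N\le2^J$. For a dyadic interval $I\subset\{1,\dots,2^J\}$ of length $h$, define

$$Z_I=C_0^{-1}h^{2l-1}\sum_{i:\,a(t_i)\in I}z_iz_i^\top .$$

Let $b_I$ be the number of eigenvalues of $Z_I$ above $1$, and let $U_h=\sum_{|I|=h}\psi(Z_I)$.

*Step 1: a counting principle.* If $\|Gc\|^2>c^\top S_\lambda c$ for all nonzero $c$ in a subspace $\mathcal L$, then $\dim\mathcal L\le n_\lambda$.

Otherwise some nonzero $c\in\mathcal L$ would have $P_0Gc=0$ and $\theta$ orthogonal to all right singular vectors of $T_\lambda$ with singular value above $1$, since these are $n_\lambda$ linear conditions. By (2.4), this $c$ would satisfy $\|Gc\|^2\le c^\top S_\lambda c$.

*Step 2: each scale has few large eigenvalues.* We show that

$$\sum_{|I|=h}b_I\le qn_\lambda. \tag{A.3}$$

For $I=\{b+1,\dots,b+h\}$, define $\chi_I\in\mathbb R^N$ by $\chi_I(j)=\chi((j-b)/h)$. Both $\chi_I$ and $D\chi_I$ vanish outside the window $b-h<j<b+(2m+2)h$, which has length $qh$. The entries of $D\chi_I$ are at most $h^{-l}\sup|\chi^{(l)}|$ in absolute value. Hence $\|D\chi_I\|^2\le C_0h^{1-2l}$.

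Split the intervals of length $h$ into $q$ classes according to $b/h$ modulo $q$. Within a class the windows are disjoint. For each $I$ in one class, take $v_I$ in the span of the eigenvectors of $Z_I$ with eigenvalue above $1$. Put

$$c_r=\lambda_r^{-1/2}\sum_Iv_{I,r}\chi_I\quad(r\in\Gamma),\qquad c_r=0\quad(r\notin\Gamma).$$

If $a(t_i)\in I$, then $(Gc)_i=z_i^\top v_I$ by (2.1). Unless all $v_I$ vanish,

$$\|Gc\|^2\ge C_0h^{1-2l}\sum_Iv_I^\top Z_Iv_I>C_0h^{1-2l}\sum_I\|v_I\|^2\ge c^\top S_\lambda c .$$

In particular, the map $(v_I)\mapsto c$ is injective. Step 1 bounds the sum of the $b_I$ over the class by $n_\lambda$, which proves (A.3).

*Step 3: small eigenvalues do not accumulate within a scale.* Let $I'$ and $I''$ be the halves of $I$. Then $Z_{I'}+Z_{I''}=2^{1-2l}Z_I\le Z_I/2$. Apply (A.1) to both halves, using the projection that is optimal for $Z_I$. This gives

$$\psi(Z_{I'})+\psi(Z_{I''})\le2b_I+\tfrac12\psi(Z_I).$$

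Summing over $I$ and using (A.3), we get $U_{h/2}\le2qn_\lambda+U_h/2$. At the coarsest scale, $U_{2^J}\le\operatorname{rank}X\le d_0\le n_\lambda$. By induction,

$$U_h\le4qn_\lambda\quad\text{for every }h. \tag{A.4}$$

*Step 4: summing over scales.* We use a discrete form of the basis of Alpert (1993). Let $\Pi_I$ be the space of sequences that are polynomials of degree less than $l$ on $I$ and zero elsewhere. Then $\mathbb R^{2^J}$ is the orthogonal sum of $\Pi_{\{1,\dots,2^J\}}$ and the spaces $(\Pi_{I'}\oplus\Pi_{I''})\ominus\Pi_I$, $|I|\ge2$. Choose an orthonormal basis adapted to this decomposition. At most $2l$ basis vectors $w$ belong to each interval $I$.

Define the $l$-fold summation operator $\Xi$ by

$$(\Xi w)_j=\sum_{s\le j}\binom{j-s+l-1}{l-1}w_s,\qquad j=1,\dots,N .$$

If $w$ belongs to $I$, then $\Xi w$ vanishes outside $I$. This is trivial for the full interval and to the left of $I$. To the right of $I$, it holds because the binomial coefficient is a polynomial in $s$ of degree $l-1$. Inside $I$ that coefficient is at most $h^{l-1}$, so $|(\Xi w)_j|\le h^{l-1/2}$.

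We have $D\Xi w=(w_{l+1},\dots,w_N)^\top$, so $D\Xi\Xi^\top D^\top$ is the identity. Since $(I-P_0)G_r=T_rD$,

$$K_\Gamma=(I-P_0)\Big(\sum_wY_wY_w^\top\Big)(I-P_0),$$

where $Y_w$ has columns $\lambda_r^{-1/2}G_r\Xi w$, $r\in\Gamma$.

Row $i$ of $Y_w$ is $\phi_w(t_i)z_i^\top$, with $\phi_w=\sum_j(\Xi w)_jB_j$. By (2.1), $\phi_w^2\le h^{2l-1}$. Moreover, $\phi_w(t_i)=0$ unless $a(t_i)$ lies in $I$ or in one of the $m$ preceding dyadic intervals of length $h$. Thus $Y_w^\top Y_w\le C_0\sum Z_{\tilde I}$, where the sum runs over those intervals. Consequently,

$$\psi(K_\Gamma)\le\sum_w\psi(Y_w^\top Y_w)\le2l(m+1)C_0\sum_hU_h .$$

There are $J+1$ scales, so (A.4) gives (A.2). The last assertion of the theorem follows from $n_\lambda\le4\operatorname{tr}A_\lambda^2$. ∎

### B *Proofs of Theorem* 3.2 *and Corollary* 3.1

We need a lower bound on $R^*$ for an arbitrary design. The two auxiliary lemmas below adapt the change of density of Lewis (1978) and the volume bound for zonoids of Ball (1991). The transport argument follows Barthe (1998).

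**Lemma B.1.** *Let $H=T^\top T$, and let $0\le W\le I$ commute with $H$. Suppose that $W$ is the identity on the eigenspaces of $H$ with eigenvalue above $1$ and is zero on those with eigenvalue below $1$. If $y\sim N(T\theta,I)$, then the minimax risk $\varrho$ for estimating $T\theta$ over the box $\{\theta:\theta_j^2\le W_{jj}\text{ for all }j\}$ is at least $\operatorname{tr}W/6$.*

*Proof.* First let $W$ be a projection of rank $k\ge1$. Write $W=VV^\top$, where the columns of $V$ are orthonormal eigenvectors of $H$ with eigenvalues $s_1,\dots,s_k\ge1$. Let $v_j^\top$ be the rows of $V$.

Take $\xi\sim N(0,I_k)$ and $f=2\Phi-1$, with $\Phi$ the normal distribution function. Use the prior

$$\theta_j=\|v_j\|f(\xi_j^*),\qquad \xi_j^*=v_j^\top\xi/\|v_j\| .$$

When $v_j=0$, set $\theta_j=0$ and omit $j$ from the sums below. The prior is supported on the box. Its marginals are uniform, so $\Omega=E\theta\theta^\top$ has trace $k/3$.

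The map $\xi\mapsto V^\top\theta$ has the positive definite Jacobian $\sum_jf'(\xi_j^*)v_jv_j^\top$, and is therefore injective. Since $\sum_jv_jv_j^\top=I_k$, Jensen's inequality applied to each eigenvalue gives

$$\log\det\sum_jf'(\xi_j^*)v_jv_j^\top\ge\sum_j\|v_j\|^2\log f'(\xi_j^*).$$

Also $E\log f'(\xi_j^*)=\log2-\frac12\log(2\pi e)$. Hence the differential entropy of $V^\top\theta$ is at least $k\log2$. The vector $\omega=\operatorname{diag}(s_i^{1/2})V^\top\theta$ consists of $k$ orthonormal coordinates of $T\theta$, and its entropy is at least $k\log2+\frac12\sum_i\log s_i$.

Let $\bar H$ be obtained from $H$ by raising all eigenvalues below $1$ to $1$. The mutual information between $\omega$ and $y$ is at most

$$\tfrac12\log\det(I+H\Omega)\le\tfrac12\log\det\bar H+\tfrac12\log\det(\bar H^{-1}+\Omega)\le\tfrac12\sum_i\log s_i+\frac k6 .$$

So the conditional entropy of $\omega$ given $y$ is at least $k(\log2-1/6)$. The Gaussian distribution maximizes entropy for a given second moment. Every estimator therefore has Bayes risk at least

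$$\frac{k}{2\pi e}\cdot4e^{-1/3}>\frac k6 .$$

For general $W$, choose a common orthonormal eigenbasis $u_i$ of $H$ and $W$, with $Wu_i=w_iu_i$. Let $b$ be a power of two. Let $Q_i$ project onto the first $\lfloor bw_i\rfloor$ columns of a Hadamard matrix of order $b$. Every diagonal entry of $Q_i$ equals $\lfloor bw_i\rfloor/b\le w_i$.

The projection $\sum_iu_iu_i^\top\otimes Q_i$ satisfies the hypotheses for $T\otimes I_b$. Its box lies in the product of $b$ copies of the original box. Estimating the copies separately gives $b\varrho\ge\sum_i\lfloor bw_i\rfloor/6$. Now let $b\to\infty$. ∎

**Lemma B.2.** *We have $d_0\le R^*(\mathcal F)$, and there is a $\lambda^\circ$ with*

$$n_{\lambda^\circ}\le6R^*(\mathcal F),\qquad \sum_r\lambda_r^\circ M_r^2\le6R^*(\mathcal F).$$

*Proof.* A coefficient with $T_r=0$ does not affect $K_\lambda$. Give it $\lambda_r^\circ=1/(pM_r^2)$ and set it aside. Together, such coefficients contribute at most $1\le d_0$ to $\sum_r\lambda_r^\circ M_r^2$.

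For $k=1,2,\dots$, minimize over the remaining parameters

$$\sum_r\lambda_rM_r^2+k^{-1}\log\det(I+K_\lambda^k).$$

The second term lies between $\max\{0,\log\|K_\lambda\|\}$ and $\log\det(I+K_\lambda)$, and $\|K_\lambda\|\ge\|T_r\|^2/\lambda_r$. So minimizers exist and stay in a compact subset of the open orthant that does not depend on $k$.

Let $H_k=T_\lambda^\top T_\lambda$ at a minimizer, and put $W_k=H_k^k(I+H_k^k)^{-1}$. Differentiation in $\log\lambda_r$ shows that $\lambda_rM_r^2$ is the trace of the $r$th diagonal block of $W_k$.

Pass to a subsequence along which the minimizers converge to $\lambda^\circ$ and $W_k\to W$. The matrices $(I-W_k)(H_k-I)_+$ and $W_k(I-H_k)_+$ have norm at most $1/k$. Thus $W$ satisfies the hypotheses of Lemma B.1 for $T_{\lambda^\circ}$, and its $r$th diagonal block has trace $\lambda_r^\circ M_r^2$. Both quantities in the lemma are therefore at most $d_0+\operatorname{tr}W$.

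By (2.4), the possible means include all $\mu_0+T_{\lambda^\circ}\theta$ with $\mu_0\in V_0$ and $\theta_j^2\le W_{jj}$. Give $\mu_0$ the prior $N(0,bP_0)$. Estimating it costs at least $d_0b/(1+b)$ for every $\theta$. For estimating $T_{\lambda^\circ}\theta$, the vector $P_0y$ is only independent randomization, which cannot help under convex loss. Letting $b\to\infty$ gives

$$R^*(\mathcal F)\ge d_0+\operatorname{tr}W/6 .$$

This proves all three claims. ∎

*Proof of Theorem 3.2.* Put $x=\Lambda^{1/3}$ and $\lambda=x\lambda^\circ$. Let $s_i$ be the eigenvalues of $K_{\lambda^\circ}$. By Theorem 3.1,

$$\operatorname{tr}A_\lambda^2=d_0+\sum_i\frac{s_i^2}{(s_i+x)^2}\le n_{\lambda^\circ}+x^{-2}\sum_{s_i\le1}s_i\le n_{\lambda^\circ}+2x^{-2}\operatorname{tr}A_{\lambda^\circ}\le Cxn_{\lambda^\circ}.$$

For $\beta\in\mathcal F$, (2.3) gives $\mu^\top(I-A_\lambda)\mu\le x\sum_r\lambda_r^\circ M_r^2$. Since $(I-A_\lambda)^2\le I-A_\lambda$, Lemma B.2 yields

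$$R(A_\lambda,\beta)\le\mu^\top(I-A_\lambda)\mu+\operatorname{tr}A_\lambda^2\le C\Lambda^{1/3}R^*(\mathcal F). \tag{B.1}$$

∎

*Proof of Corollary 3.1.* Put $M_r=\delta^{l_r-1/2}L_r$ and rescale the knots to the integers. The constraints defining $\mathcal W$ become $\int(\beta_r^{(l_r)})^2\le M_r^2$. By (5.1) and Jensen's inequality, $\mathcal F\subset\mathcal W$. Hence $R^*(\mathcal F)\le R^*(\mathcal W)$.

Fix $r$ and write $l=l_r$. By shift invariance, there are constants $\alpha_0,\dots,\alpha_{l-1}$ such that every polynomial $\pi$ of degree less than $l$ has B-spline coefficients $\sum_k\alpha_k\pi(j+k)$. Extend $\beta_r$ to the line with $\beta_r^{(l)}=0$ outside its domain, and set $c_{rj}=\sum_k\alpha_k\beta_r(j+k)$.

Both $(D_rc_r)_j$ and $\beta_r(t)-\sum_jc_{rj}B_j(t)$ are bounded combinations of values of $\beta_r$ on a window of bounded length. Both vanish for polynomials of degree less than $l$. By Taylor's formula, each is at most $C$ times the $L^2$ norm of $\beta_r^{(l)}$ on its window. Thus

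$$\|D_rc_r\|\le CM_r,\qquad \sup_t\Big|\beta_r(t)-\sum_jc_{rj}B_j(t)\Big|\le CM_r .$$

By (3.4), $\|\mu-Gc\|^2\le C\operatorname{rank}X\le CR^*(\mathcal F)$. Inserting this $c$ in (2.3) proves (B.1) for every $\beta\in\mathcal W$. ∎

### C *Proof of Theorem* 3.3

We use the design of Sec. 5. The probes give $\operatorname{rank}X=p$. Observations with all covariates zero may be appended afterwards to obtain $\operatorname{rank}G\le n/2$, since they change neither side of (3.3). Write $\vartheta_r=Dc_r$, and let $\vartheta$ stack these vectors.

*Step 1: structure of the main observations.* The vector $f_{jk}$ has at most $2h_k$ nonzero entries. They are nonnegative, are at most $h_k^{l-1}/(l-1)!$, and sum to $h_k^l/l!$. So $e_{jk}=f_{jk}/\|f_{jk}\|$ satisfies

$$\|e_{jk}\|_1\le(2h_k)^{1/2},\qquad\|e_{jk}\|_\infty\le l(2/h_k)^{1/2}.$$

It follows that $0\le e_{jk}^\top e_{jk'}\le2l(8m+1)^{-|k-k'|}$. Vectors with different $j$ have disjoint supports. Let $\mathsf E$ be the matrix with the $d$ rows $e_{jk}^\top$. The off-diagonal row sums of $\mathsf E\mathsf E^\top$ are at most $1/2$, so its eigenvalues lie in $[1/2,3/2]$.

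At observation $(r,j,k)$, expand every $\beta_\rho$ about $\kappa_j$ to degree $l-1$. By (5.2),

$$x_\rho(t_\rho-\kappa_j)^s=\omega_{jk}\{(z-\rho)/\eta\}^{l-1-s},\qquad0\le s<l .$$

The Taylor polynomials therefore contribute $\omega_{jk}\pi_j(z)$ in total, where $\pi_j$ is a polynomial of degree less than $l$ that does not depend on $r$ or $k$. Vectors of this form make up a space $\mathcal U$ of dimension at most $lg$.

For $\rho=r$ we have $t_r=\kappa_j+h_k$ and $x_r=1/\|f_{jk}\|$, so the remainder contributes exactly $e_{jk}^\top\vartheta_r$. For $\rho\ne r$ and small $\eta$ we have $|z-\rho|\ge1/2$. By (5.1), the remainder then contributes a linear function of $\vartheta_\rho$ bounded by

$$|x_\rho|\,|t_\rho-\kappa_j|^l\,\|\vartheta_\rho\|\le2\omega_{jk}\eta\|\vartheta_\rho\| .$$

Fix $\eta$ small enough. Then all main index values lie in $(m,N-m]$, and the main part of $Gc$ is

$$u(c)+F\vartheta,\qquad u(c)\in\mathcal U,\qquad\|F-I_g\otimes\mathsf E\|\le1/10, \tag{C.1}$$

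where $u$ is linear.

*Step 2: the minimax risk.* Project the main observations onto $\mathcal U$ and keep the probes unchanged. The variance is at most $(2l+1)g$. The squared bias is at most $\|F\|^2g\le2g$. Hence

$$R^*(\mathcal F)\le(2l+3)g. \tag{C.2}$$

*Step 3: the truth and a likely event.* Let $\beta_r=B_1$ for all $r$. Then $\|Dc_r\|=1$, so $\beta\in\mathcal F$. The mean is $\sqrt a/m!$ at each of the $g$ probes with $t=0$ and is zero elsewhere. Thus $\|\mu\|^2\le ga$.

For a set $\mathcal R$ of at least $g/2$ coefficients, let $\mathcal L_{\mathcal R}$ consist of all $c$ such that

- $c_r=0$ for $r\notin\mathcal R$;
- $c_r=D^+\vartheta_r$, with $\vartheta_r$ in the row space of $\mathsf E$, for $r\in\mathcal R$;
- $u(c)=0$.

By (C.1), $\|Gc\|\ge\|\vartheta\|/2$ on $\mathcal L_{\mathcal R}$. For large $d$, the space $G\mathcal L_{\mathcal R}$ therefore has dimension at least $gd/2-lg\ge gd/4$. Let $P_{\mathcal R}$ project onto it.

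For large $d$, the following inequalities hold together with probability at least $1/2$:

$$\|y\|^2\le24gd,\qquad\|\epsilon_{\rm probes}\|^2\le8(l+1)g,\qquad\min_{\mathcal R}\|P_{\mathcal R}y\|^2\ge gd/8. \tag{C.3}$$

Indeed, $E\|y\|^2\le3gd$, so each of the first two fails with probability at most $1/8$ by Markov's inequality. A noncentral chi-squared variable is stochastically larger than a central one. The third inequality therefore fails with probability at most $2^ge^{-gd/64}$.

Assume (C.3) and take any $\lambda$. At least one of the next two steps applies.

*Step 4: at least half of the $\lambda_r$ are at most $a$.* Let $\mathcal R$ be the set of these coefficients. On $\mathcal L_{\mathcal R}$ we have $c^\top S_\lambda c\le4a\|Gc\|^2$. By (2.3),

$$y^\top A_\lambda y\ge\max_{v\in G\mathcal L_{\mathcal R}}\{2y^\top v-(1+4a)\|v\|^2\}=\frac{\|P_{\mathcal R}y\|^2}{1+4a}.$$

For $a\ge1$, this gives

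$$\|A_\lambda y\|\ge\frac{y^\top A_\lambda y}{\|y\|}\ge\frac{\sqrt{gd}}{200a}=2\sqrt{ga}.$$

Hence $\|A_\lambda y-\mu\|^2\ge ga$.

*Step 5: at least half of the $\lambda_r$ exceed $a$.* Fix such an $r$ and a minimizer $\hat c$ of (2.2). Let $e^{(r)}$ and $\epsilon^{(r)}$ be the restrictions of $A_\lambda y-\mu$ and $\epsilon$ to the probes of coefficient $r$.

The first $m$ columns of $G_r$ vanish outside these probes and have entries at most $\sqrt a$. The normal equations $\lambda_rD^\top\hat\vartheta_r=G_r^\top(y-G\hat c)$ thus give

$$|(D^\top\hat\vartheta_r)_k|\le Ca^{-1/2}(\|e^{(r)}\|+\|\epsilon^{(r)}\|),\qquad k=1,\dots,m .$$

These $m$ entries are a fixed invertible triangular transform of $\hat\vartheta_{r,l+1},\dots,\hat\vartheta_{r,l+m}$. By (5.1), a bound of the same form holds for $|\hat\beta_r^{(l)}|$ on $(0,l)$. It therefore holds for the $l$th difference of $\hat\beta_r(0),\dots,\hat\beta_r(l)$.

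The corresponding difference of the true function has absolute value $1/m!$. The two differences are within $2^la^{-1/2}\|e^{(r)}\|$ of each other. Consequently $\|e^{(r)}\|^2\ge c_*a-\|\epsilon^{(r)}\|^2$. Summing over these $r$ and using (C.3), we get $\|A_\lambda y-\mu\|^2\ge c_*ga$ for large $a$.

We have shown that $E\inf_\lambda\|A_\lambda y-\mu\|^2\ge c_*ga$. Since $a\ge c_*\Lambda^{1/3}$, comparison with (C.2) completes the proof. ∎

### D *Proof of Theorem* 4.1

Fix $\mu\in\mathbb R^n$ and write $R(A)=\|(I-A)\mu\|^2+\operatorname{tr}A^2$.

*Step 1: reduction to a deviation bound.* Following the nil-trace device of Li (1985), put $\bar B=(I-A)/(1-\operatorname{tr}A/n)$, so that $nV(A)=\|\bar By\|^2$. Then

$$\varrho(A):=E\|\bar By\|^2-n=\frac{R(A)-(\operatorname{tr}A)^2/n}{(1-\operatorname{tr}A/n)^2}.$$

Every $A\in\mathcal A$ has rank at most $n/2$. Thus $\operatorname{tr}A\le n/2$ and $(\operatorname{tr}A)^2\le(n/2)\operatorname{tr}A^2$, which gives $R(A)/2\le\varrho(A)\le4R(A)$. Define

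$$Z_1(A)=\|\bar By\|^2-\|\epsilon\|^2-\varrho(A),\qquad Z_2(A)=\|Ay-\mu\|^2-R(A).$$

Each has the form $b^\top\epsilon+\epsilon^\top Q\epsilon-\operatorname{tr}Q$. The pairs $(b,Q)$ are $(2\bar B^2\mu,\ \bar B^2-I)$ and $(-2A(I-A)\mu,\ A^2)$.

We have $\|\bar B\|\le2$ and $\operatorname{tr}\bar B=n$, so $\|\bar B\mu\|^2+\|\bar B-I\|_F^2=\varrho(A)$. In both cases, then, $\|Q\|\le3$ and $\|b\|^2+\|Q\|_F^2\le CR(A)$. The Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) give

$$P\{|Z_i(A)|>C(\sqrt{R(A)x}+x)\}\le4e^{-x},\qquad x>0. \tag{D.1}$$

Let $U$ be the supremum of $\{|Z_i(A)|-R(A)/4\}_+$ over $i=1,2$ and over the family searched. For any $A$ in that family, $V(\hat A)\le V(A)$ implies $R(\hat A)\le17R(A)+8U$. Therefore

$$E\|\hat Ay-\mu\|^2\le22R(A)+11EU. \tag{D.2}$$

*Step 2: part (a).* Fix the orders. Lowering the parameters other than $\lambda_r$ increases $K_\lambda$, and so cannot increase $\mathrm{df}_r$. The set $\{\lambda:\mathrm{df}(\lambda)\le\nu\}$ is therefore closed under coordinatewise minima. This is the usual lattice property of off-diagonally monotone maps (Rheinboldt, 1970).

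Any two of the corresponding hat matrices are thus dominated by a third, and by compactness the same holds in the closure. A matrix of largest trace in the closure must then dominate all the others. In particular, $A^\nu$ is unique.

Let $\nu=\lceil\mathrm{df}(\lambda)\rceil$ and $|\nu|=\sum_r\nu_r$. Then $A_\lambda\le A^\nu$ and $\operatorname{tr}A^\nu\le d_0+|\nu|\le\operatorname{tr}A_\lambda+p$. It follows that

$$\operatorname{tr}A_\lambda^2\le\operatorname{tr}(A^\nu)^2\le\operatorname{tr}A_\lambda^2+2p. \tag{D.3}$$

Apply this to the $\lambda$ in (B.1). Since $p=\operatorname{rank}X\le R^*(\mathcal F)$,

$$R(A^\nu)\le\mu^\top(I-A_\lambda)\mu+\operatorname{tr}A_\lambda^2+2p\le C\Lambda^{1/3}R^*(\mathcal F).$$

For every admissible $\nu$, Theorem 3.1 and (D.3) give $|\nu|-p\le C\Lambda R(A^\nu)$. Use (D.1) with $x=c_*\{R(A^\nu)+u\}$, and sum over the orders and over $\nu$:

$$P(U>u)\le8m^pe^{-c_*u}\sum_{\nu\in\mathbb Z_+^p}\exp\Big\{-\frac{|\nu|-p}{C\Lambda}\Big\}\le(C\Lambda)^pe^{-c_*u}.$$

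Hence $EU\le Cp\log(C\Lambda)\le C\Lambda^{1/3}R^*(\mathcal F)$. Now (D.2) proves (a).

*Step 3: part (b).* We bound a supremum by taking a high power, as in Barvinok (2003). Let $k$ be the smallest even integer with $k\ge p\log(2pN)$, and put

$$\xi_i(A)=Z_i(A)\big/\sqrt{k\{R(A)+k\}} .$$

By (D.1), $E\xi_i(A)^k\le C^k$.

Fix the orders and $i$. Since $T_rT_r^\top$ has rank at most $N$, the determinant and cofactors of $I+K_\lambda$ have degree at most $N$ in each $1/\lambda_r$. So $\xi_i(A_\lambda)$ is a nonrandom function times a polynomial of degree at most $2N$ in each $1/\lambda_r$. The realizations of $\xi_i^k$ therefore span a nonrandom space of dimension $q\le(2Nk+1)^p$. Its elements are continuous functions on the compact closure of $\{A_\lambda\}$.

Choose a basis $f_1,\dots,f_q$ of this space and points $A_1,\dots,A_q$ that maximize $|\det(f_s(A_j))|$. Cramer's rule gives $\sup_A\xi_i(A)^k\le\sum_j\xi_i(A_j)^k$. Summing over $i$ and over the orders, we obtain

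$$E\sup_{i,A}\xi_i(A)^2\le C\{2m^p(2Nk+1)^p\}^{2/k}\le C .$$

Finally, $|Z_i(A)|\le\{R(A)+k\}/4+k\xi_i(A)^2$, so $EU\le Ck$. Combining (D.2) with (B.1) proves (b).

Under (3.4), inequality (B.1) holds on $\mathcal W$ and $R^*(\mathcal F)\le R^*(\mathcal W)$. This gives the last assertion. ∎
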